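\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\sm}{\mathsf{m}}\newcommand{\sv}{\mathsf{v}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Exact High-Dimensional Limits of the\\ Semi-Definite Programming Prediction Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
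\maketitle

\begin{abstract}
Liang's prediction band covers every training point with a sum-of-squares variance function of least nuclear norm. We determine what this semi-definite program learns when the dimension is proportional to the sample size. For Gaussian covariates with finitely many relevant directions, and for linear or centered inner-product kernels, the optimal value, fitted mean, fitted variance and coverage converge to limits given by a variational problem. The limit has an explicit phase transition. On one side the band has constant width even when the data are heteroscedastic; on the other, its width depends on the covariates. These results follow from an exact formula for trace-penalized estimation of a positive semi-definite matrix from rank-one Gaussian measurements under any convex Lipschitz loss. The proof shows that all near-optimal solutions are close to a subspace that can be found with a sublinear number of matrix-vector products.
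\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Prediction band, variance interpolation, semi-definite programming, high-dimensional asymptotics, phase transition.}

\section{Introduction}

A useful prediction band is wide where the response is hard to predict and narrow elsewhere. Coverage theorems do not tell us whether a method achieves this, because a band of any shape can be rescaled to a prescribed marginal coverage. Liang \cite{liang} proposed a semi-definite program (SDP) with two aims beyond coverage: to learn the variance function, jointly with the mean if desired, and to work with high-dimensional covariates. What the program learns in high dimension has remained unknown. This paper answers the question for Gaussian designs whose dimension is proportional to the sample size. We obtain (a) the exact limit of the band and of its coverage, (b) a necessary and sufficient condition for the band to be heteroscedastic, and (c) a limit theorem for a general class of semi-definite estimators.

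Throughout, the covariate is $x=(z,w)\in\R^k\times\R^d$. The response $y$ depends on $z$ in an arbitrary way, and $w$ is an independent standard Gaussian vector. The method is not told which directions form $z$. We observe $n$ independent pairs $(x_i,y_i)$, with $k$ fixed and $d/n\to\kappa\in(0,\infty)$.

\subsection{The Semi-definite Programs and Their Limit}\label{sec:programs}

Let $K^{\sm},K^{\sv}$ be kernels with matrices $\bK^{\sm},\bK^{\sv}$, and put $\mathsf K_x=(K(x,x_i))_{i\le n}$. For $\gamma>0$, the \textbf{joint program} of \cite{liang} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\widehat{\mathsf{Opt}}_n:=\min_{\alpha,\ \bB\succeq0}\quad&\gamma\ip{\alpha}{\bK^{\sm}\alpha}+\tr(\bK^{\sv}\bB)\\
\text{s.t.}\quad&\ip{\mathsf K^{\sv}_{x_i}}{\bB\mathsf K^{\sv}_{x_i}}\ge\big(y_i-\ip{\mathsf K^{\sm}_{x_i}}{\alpha}\big)^2,\quad i\le n .
\end{aligned}
\end{equation}
A solution defines $\widehat\sm(x)=\ip{\mathsf K_x^{\sm}}{\widehat\alpha}$, $\widehat\sv(x)=\ip{\mathsf K^{\sv}_x}{\widehat\bB\mathsf K^{\sv}_x}$ and the band
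\[
\widehat{\mathsf{PI}}(x,\delta)=\Big[\widehat\sm(x)\pm\sqrt{(1+\delta)\widehat\sv(x)}\Big].
\]
The \textbf{variance-only program} fixes $\alpha=0$, and $y$ is then the residual of a given predictive model. For that program, the vector $\beta$ below is always zero.

We now describe the limit. Let $g=(g_1,g_2,\dots)$ be i.i.d.\ standard Gaussian and independent of $(z,y)$. A \textbf{state} $\st=(\beta,A,\tau,f,a)$ has a deterministic part and a random part. The first consists of a vector $\beta\in\R^k\oplus\ell^2$, a trace-class operator $A\succeq0$ on that space, and a number $\tau\ge0$. The second consists of random variables $f=(f_1,f_2,\dots)$ and $a$, coupled arbitrarily with $(z,y,g)$, such that
\begin{equation}\label{eq:budget}
\E\ip{e}{f}^2\le\kappa\|e\|^2\ \text{ for all } e\in\ell^2,\qquad \E a^2\le\kappa .
\end{equation}
With $x^\circ=(z,g)$ and $\tilde x=(z,g+f)$, define
\begin{align*}
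m&=\ip{\beta}{x^\circ},& v&=\ip{x^\circ}{Ax^\circ}+\tau^2&&\text{(test point)},\\
\tilde m&=\ip{\beta}{\tilde x},& \tilde v&=\ip{\tilde x}{A\tilde x}+\tau^2(1+a)^2&&\text{(training point)}.
\end{align*}
The linear series converge in $L^2$ and the quadratic ones in $L^1$. The \textbf{limit problem} is
\begin{equation}\label{eq:limit}
\cJ_\star:=\inf_{\st}\cJ(\st),\qquad \cJ(\st):=\E\,\ell(\tilde m,\tilde v,y)+\gamma\|\beta\|^2+\tr A+\tau^2 .
\end{equation}
For the prediction band, the loss is
\begin{equation}\label{eq:loss}
\ell(m,v,y)=\max_{0\le\lambda\le2/\kappa}\ell_\lambda(m,v,y),\qquad \ell_\lambda(m,v,y):=\frac{\lambda(y-m)^2}{1+c\lambda}-\lambda v ,
\end{equation}
where $c\ge0$ measures the nonlinearity of the kernels. For linear kernels $c=0$, and $\ell$ is an exact penalty for the constraint $(y-m)^2\le v$.

The variables $f$ and $a$ describe overfitting, and \eqref{eq:budget} is the amount that the irrelevant coordinates permit. The operator $A$ carries the macroscopic factors of the fitted variance. The number $\tau^2$ is the total weight of its many small factors, which average to a constant at a test point.

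\subsection{A Closed-Form Illustration}\label{sec:example}

Let $z\sim N(0,I_2)$ and $y=\|z\|\epsilon$, with $\epsilon$ an independent standard Gaussian. Run the variance-only program with the linear kernel. The true variance $z_1^2+z_2^2$ belongs to the fitted class and has rank two. Let $\tau$ solve $\tau^2e^\tau=2/\kappa$. Theorem~\ref{thm:transition} shows that $\widehat\sv(x)$ converges to a constant if and only if
\[
\tau(1+\tau)\le4,\qquad\text{that is,}\qquad \lim n/d\le5.81\ldots
\]
In this range the band has half-width $\tau\sqrt{1+\delta}$ and coverage $1-e^{-\tau\sqrt{1+\delta}}$; see Table~\ref{tab}. Beyond this range, its width depends on $z$.

\begin{table}[h]\centering
\caption{Limits in the two-factor example, evaluated from the formulas above.}\label{tab}
\begin{tabular}{lrrrr}\toprule
$n/d$&0.5&1&2&5.81\\\midrule
Half-width at $\delta=0$&0.70&0.90&1.13&1.56\\
Coverage at $\delta=0$&50.5\%&59.4\%&67.8\%&79.0\%\\
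$\sqrt{1+\delta}$ needed for 95\% coverage&4.26&3.32&2.64&1.92\\\bottomrule
\end{tabular}
\end{table}

\subsection{Phase Retrieval, Interpolation and Connections to Literature}

\paragraph{Nuclear Norm and Phase Retrieval}
We will reduce \eqref{eq:sdp} to minimizing, over $\beta\in\R^{k+d}$ and $A\succeq0$,
\begin{equation}\label{eq:Jn}
J_n(\beta,A):=\frac1n\sum_{i=1}^n\ell\big(\ip{\beta}{x_i},\ip{x_i}{Ax_i},y_i\big)+\gamma\|\beta\|^2+\tr A .
\end{equation}
Other losses give other familiar estimators. Multiples of $|y^2-v|$ give a noisy, trace-penalized form of PhaseLift \cite{csv}. Writing $A=UU^\top$ gives a wide network with quadratic activation, nonnegative output weights and weight decay. Theorem~\ref{thm:general} covers these estimators too. Noiseless exact recovery is a different question, studied in \cite{ash} through a Gaussian surrogate.

\paragraph{Min-norm Interpolation}
Exact theories of min-norm and max-margin estimators, such as \cite{liangsur}, often rest on the convex Gaussian min-max theorem \cite{tah}; see \cite{mcgmt} for a recent matrix version. That approach needs convexity in a variable on which the design acts linearly. Here the design acts quadratically on $A$, while the problem in $U$ is nonconvex and has a growing number of columns. Our passage from nonlinear to linear kernels uses El Karoui's approximation \cite{elk}, as was done for mean interpolation in \cite{liangrakhlin}.

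\subsection{Literature Review}

\paragraph{Prediction Bands}
Kernel sum-of-squares models were developed in \cite{mbr}. The band of \cite{liang} was followed by procedures that minimize average width \cite{fgm} and by conformalized versions \cite{ads}. The coverage and width bounds in \cite{liang,fgm} come from uniform convergence, and do not determine the band when $d\asymp n$. For linear quantile regression, under-coverage in this regime was analyzed in \cite{bmwx}.

\paragraph{Random Semi-definite Programs}
When $n\asymp d^2$, sharp results are available for ellipsoid fitting \cite{bm,mw,ks} and quadratic networks \cite{etzk}. In that regime, rank-one measurements can be compared with Gaussian matrices. For synchronization problems, \cite{jmr} gave predictions from statistical physics and \cite{ms} located a detection threshold. We are not aware of an earlier exact limit for the solution of \eqref{eq:sdp} or \eqref{eq:Jn} with noisy data and $n\asymp d$.

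\paragraph{Algorithms as a Proof Device}
Analyzing a convex estimator through an algorithm that approaches it is the strategy of \cite{bayati}. Gaussian conditioning along adaptive queries comes from \cite{bolt}; see \cite{ser} for its use in query lower bounds. The closest work to our upper bound is Montanari and Zhou \cite{mz}. They construct non-Gaussian projections of Gaussian data by a fixed-point stage, under a contraction condition, followed by an incremental stage. We use a similar two-stage construction, and convexity in $v$ lets us drop the contraction condition. The main new step is the matching lower bound, which applies to every near-minimizer.

\section{Theory for the High-Dimensional Band}

Write $\bX$ and $\bW$ for the matrices with rows $x_i$ and $w_i$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $C$ denotes constants independent of $n$.
\begin{itemize}
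\item[\textsf{[S1]}] (Design) The law of $(z,y)$ is fixed, with $\E y^2+\E\|z\|^4<\infty$. The vector $w\sim N(0,I_d)$ is independent of $(z,y)$, and $d/n\to\kappa\in(0,\infty)$.
\item[\textsf{[S2]}] (Kernels) For each $\bullet\in\{\sm,\sv\}$, either $K^\bullet(x,x')=\ip{x}{x'}$ and $c_\bullet:=0$, or there is $c_\bullet>0$ such that the kernel matrix on $2n$ independent covariates satisfies $\|\bK^\bullet-\bX\bX^\top-c_\bullet nI\|_\op=o_P(n)$. In \eqref{eq:loss}, $c=c_\sv+c_\sm/\gamma$ for the joint program and $c=c_\sv$ for the variance-only program.
\item[\textsf{[S3]}] (Noise) For almost every $z$, the law of $y$ given $z$ has a positive density on $\R$.
\end{itemize}

\paragraph{Discussion of Assumptions}
Neither the mean nor the variance has to be correctly specified. To see what \textsf{[S2]} allows, take standard Gaussian covariates in $\R^p$ with $p/n\to\kappa$. Let $K(x,x')=p\,\varphi(\ip{x}{x'}/p)$, where $\varphi(t)=t+\sum_{j\ge2}\varphi_jt^j$ is entire, nonlinear, and has $\varphi_j\ge0$. By \cite[Theorem 2.1]{elk}, the kernel matrix equals
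\[
\bX\bX^\top+\varphi_2\mathbf 1\mathbf 1^\top+p(\varphi(1)-1)I
\]
up to $o_P(n)$ in operator norm. Thus \textsf{[S2]} holds with $c_\bullet=\kappa(\varphi(1)-1)$ once the constant $\sqrt{\varphi_2}$ is appended to $z$. Uncentered kernels, with $\varphi(0)>0$, are not covered.

\begin{theorem}[Limit of the band]\label{thm:band}
Assume \textsf{[S1]}--\textsf{[S3]}, and consider either program. The infimum in \eqref{eq:limit} with loss \eqref{eq:loss} is attained, and all minimizing states give the same law of $(z,y,m,v)$. For any choice of optimal solutions, the law of $(z,y,\widehat\sm(x),\widehat\sv(x))$ at a fresh point, given the training data, converges weakly in probability to this law. Moreover, for every $\delta>-1$,
\[
\widehat{\mathsf{Opt}}_n\to\cJ_\star,\qquad \mathbb P\big[y\in\widehat{\mathsf{PI}}(x,\delta)\mid\text{training data}\big]\to\mathbb P\big[(y-m)^2\le(1+\delta)v\big]
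\]
in probability.
\end{theorem}

The next result decides when $v$ is constant. Let $(\theta,\rho,\tau)\in\R^k\times\R_+^2$ be the unique solution of the convex problem
\begin{equation}\label{eq:flat}
\min\ \gamma(\|\theta\|^2+\rho^2)+\tau^2+\frac1c\big(\|q\|_2-\sqrt\kappa(\rho+\tau)\big)_+^2,\qquad q:=\big(|y-\ip{\theta}{z}-\rho g_1|-\tau\big)_+ .
\end{equation}
If $c=0$, the last term stands for the constraint $\|q\|_2\le\sqrt\kappa(\rho+\tau)$. For the variance-only program, fix $\theta=0$ and $\rho=0$. At the solution, put
\[
a=\sqrt\kappa\,q/\|q\|_2,\qquad f_1=a\operatorname{sign}(y-\ip{\theta}{z}-\rho g_1),\qquad \tilde z=(z,g_1+f_1),
\]
and define
\[
\Xi=\E[azz^\top]\quad\text{(variance-only)},\qquad\quad
\Xi=\E[a\tilde z\tilde z^\top]-\frac{\E[af_1\tilde z]\,\E[af_1\tilde z]^\top}{\E[(1+a)f_1^2]}\quad\text{(joint)}.
\]

\begin{theorem}[Phase transition]\label{thm:transition}
Assume \textsf{[S1]}--\textsf{[S3]}. For the joint program, assume also $\E|y|^3<\infty$.
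\begin{enumerate}
\item[(i)] If $\lambda_{\max}(\Xi)\le\kappa+\E a$, then $\cJ_\star$ is the value of \eqref{eq:flat}, and the limit in Theorem~\ref{thm:band} is $m=\ip{\theta}{z}+\rho g_1$, $v=\tau^2$.
\item[(ii)] Otherwise $\cJ_\star$ is strictly smaller, and every minimizing state has $A\ne0$. If $z$ has a density, then $v$ is not constant, and for the variance-only program neither is $\E[v\mid z]$.
\end{enumerate}
\end{theorem}

Both theorems rest on a result for general losses. Call $(\beta_n,A_n)$ a \emph{near-minimizer} if $J_n(\beta_n,A_n)\le\min J_n+o_P(1)$. Its \emph{test law} is the law of $(z,y,\ip{\beta_n}{x},\ip{x}{A_nx})$ at a fresh point, given $(\beta_n,A_n)$. Its \emph{training law} is the empirical law of the same vector. The test and training laws of a state are those of $(z,y,m,v)$ and $(z,y,\tilde m,\tilde v)$.

\begin{theorem}[General losses]\label{thm:general}
Assume \textsf{[S1]}. Let $\ell:\R^3\to\R_+$ be continuous and convex in $(m,v)$, with $\ell(0,0,y)\le C(1+y^2)$ and
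\begin{equation}\label{eq:lip}
|\ell(m,v,y)-\ell(m',v',y)|\le C|v-v'|+C(1+|y|+|m|+|m'|)|m-m'| .
\end{equation}
Then $\cJ_\star$ is attained and $\min J_n\to\cJ_\star$ in probability. For every near-minimizer, the L\'evy--Prokhorov distance from its pair of test and training laws to the set of such pairs for minimizing states tends to zero in probability.
\end{theorem}

\subsection{What the Theorems Entail}

In this subsection we take the variance-only program with the linear kernel and standard Gaussian $z$. Then $\tau$ is determined by $\E(|y|-\tau)_+^2=\kappa\tau^2$. With $q=(|y|-\tau)_+$, the limiting band is flat if and only if
\begin{equation}\label{eq:simple}
\lambda_{\max}\big(\E[q\,(zz^\top-I)]\big)\le\sqrt\kappa\,\|q\|_2=\E q^2/\tau .
\end{equation}

\paragraph{Coverage}
In Section~\ref{sec:example}, $|y|$ is standard exponential, so $\E q^2=2e^{-\tau}$. Gaussian integration by parts gives $\E[q(zz^\top-I)]=\frac12(1+\tau)e^{-\tau}I$, and the formulas stated there follow from \eqref{eq:simple}. Coverage at a fixed $\delta$ stays below one. This does not conflict with \cite[Theorem 1]{liang}, whose bound is uninformative here: if the kernel is normalized by $d$, the optimal value is of order $n$.

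\paragraph{The Price of Adaptivity}
Let $k=1$ and $\kappa_{\rm sp}=\E(\E[z^2\mid y]-1)^2$. The best spectral estimator correlates with the relevant direction when $\kappa<\kappa_{\rm sp}$ \cite{luli,mm}. By \eqref{eq:simple} and Cauchy--Schwarz, the band can adapt only if
\[
\kappa<\kappa_{\rm sp}\operatorname{Var}(q)/\E q^2 ,
\]
which is a strictly stronger requirement. The loss can be unbounded. Take $y=z\epsilon$, with $\epsilon$ an independent Student variable with $p>2$ degrees of freedom. As $\kappa\to0$ we have $\tau\to\infty$, and dominated convergence gives $\tau\E[q(z^2-1)]/\E q^2\to p(p-2)/2$. Hence for $2<p<1+\sqrt3$, the band is flat for \emph{every} sufficiently large fixed ratio $n/d$, although the true variance is proportional to $z^2$.

\paragraph{Number of Factors}
One motivation for the nuclear norm in \cite{liang} is to explain the variance with few factors. In the flat phase the opposite happens. The matrix $\widehat A=\bX^\top\widehat\bB\bX$ has $\tr\widehat A\to\tau^2$ and $2\|\widehat A\|_F^2=\operatorname{Var}_x\widehat\sv(x)\to0$. Thus the rank of every optimal solution diverges.

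\paragraph{The Objective Value}
Liang observed that $\widehat{\mathsf{Opt}}_n$ carries information about confidence. In our regime the sharp relation is
\[
\E\big(|y|-\sqrt v\big)_+^2\le\kappa\,\cJ_\star ,
\]
with equality throughout the flat phase. Indeed, a limit of training laws has $y^2\le\tilde v$, and $|\sqrt{\tilde v}-\sqrt v|^2\le\ip{f}{Af}+\tau^2a^2$, so \eqref{eq:budget} applies. Bounds of this form for linear predictors appear in \cite{zdks}.

\subsection{Calibration and Its Limits}

The limiting coverage in Theorem~\ref{thm:band} is continuous and monotone in $\delta$, so the convergence is uniform on compact sets. It therefore applies to any data-driven $\delta$ that is bounded in probability. Such calibration can correct marginal coverage, but a flat band stays flat. In Section~\ref{sec:example}, calibration to 95\% gives half-width $\log20$ whenever $n/d\le5.81$. The limiting band then has conditional coverage of about 68\% at $\|z\|=3$.

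\subsection{Intuition and Proof Outline}

An algorithm that touches the design through $o(n)$ matrix-vector products can overfit only by the amount in \eqref{eq:budget}. Convexity implies that such an algorithm can find a subspace that nearly contains all near-minimizers. So the near-minimizers obey \eqref{eq:budget} as well.

To make this precise, define an \emph{exploration} of length $T\le\min(n,d)$ as follows. In round $j$, it chooses a unit vector $p_j\in\R^n$ orthogonal to $p_1,\dots,p_{j-1}$ and observes $\bW^\top p_j$. It then chooses a unit vector $e_j\in\R^d$ orthogonal to $e_1,\dots,e_{j-1}$ and observes $\bW e_j$. Each choice may depend on past observations, on $(z_i,y_i)_{i\le n}$, and on independent randomness. By Gram--Schmidt, one round suffices to multiply any chosen vector by $\bX$ or $\bX^\top$. The \emph{explored space} is $\R^k\oplus\operatorname{span}(e_1,\dots,e_T)$.

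\begin{lemma}[Exploration]\label{lem:explore}
Using independent randomness, one can form standard Gaussian vectors $h_1,G_1,\dots,h_T,G_T$ from the successive observations, with $h_j\in\R^d$ and $G_j\in\R^n$, each independent of everything available before it. If $\bP,\bE,\bH,\bG$ have columns $p_j,e_j,h_j,G_j$, then
\begin{equation}\label{eq:explore}
\bW\bE=\bG+\bP(\bH^\top\bE-\bM),
\end{equation}
where $\bM$ is a $T\times T$ standard Gaussian matrix. In particular,
\[
\|\bW\bE-\bG\|_\op\le\sqrt d+3\sqrt T+O_P(1).
\]
There is also a standard Gaussian matrix $\bW'$, independent of the exploration, with $\operatorname{rank}(\bW-\bW')\le2T$.
\end{lemma}

\begin{proof}
By induction, given the past, the compression of $\bW$ to the orthogonal complements of the vectors already queried is standard Gaussian. Define $h_j$ as the component of $\bW^\top p_j$ orthogonal to $e_1,\dots,e_{j-1}$, plus an independent standard Gaussian vector in their span. Define $G_j$ in the same way from $\bW e_j$ and $p_1,\dots,p_j$. Define $\bW'$ by completing the final compression with independent Gaussians.

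For $l\le j$ we have $\ip{p_l}{\bW e_j}=\ip{h_l}{e_j}$. Therefore
\[
\bW e_j=G_j+\sum_{l\le j}p_l\big(\ip{h_l}{e_j}-\ip{p_l}{G_j}\big).
\]
This is \eqref{eq:explore}, with $\bM_{lj}=\ip{p_l}{G_j}$ for $l\le j$ and $\bM_{lj}=\ip{h_l}{e_j}$ for $l>j$. These entries are coordinates of fresh Gaussian vectors along orthonormal directions chosen earlier, so they are i.i.d.\ standard Gaussian. Finally, $\|\bH\|_\op\le\sqrt d+\sqrt T+O_P(1)$ and $\|\bM\|_\op\le2\sqrt T+O_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Proposition~\ref{prop:realize} gives $\min J_n\le\cJ_\star+o_P(1)$. Proposition~\ref{prop:local} places any near-minimizer close to a space explored in $o(n)$ rounds. Using this, Proposition~\ref{prop:compact} extracts from any subsequence a limiting state $\st$ with $\cJ(\st)\le\liminf J_n(\beta_n,A_n)$. Since $\cJ(\st)\ge\cJ_\star$, this state is a minimizer and the values converge to $\cJ_\star$. The subsequence criterion for convergence in probability completes the proof.
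\end{proof}

Theorem~\ref{thm:band} also needs uniqueness, and \eqref{eq:limit} is not convex as written. We recover convexity by coupling any two states so that they share the same $\tilde x$ (Section~\ref{sec:proofband}). The same coupling gives a finite-dimensional test for global optimality, from which Theorem~\ref{thm:transition} follows (Section~\ref{sec:prooftransition}).

\section{Summary}

When the dimension is proportional to the sample size, variance interpolation has a deterministic limit, for the joint program as well as the variance-only one. The program can cover the training data with many small factors that carry no information about a new point. It uses macroscopic factors exactly when the eigenvalue condition in Theorem~\ref{thm:transition}(i) fails.

The results are asymptotic and require isotropic Gaussian nuisance coordinates. In the heteroscedastic phase the limit is described variationally. Proposition~\ref{prop:cert} can certify a finite-rank solution, but we have not proved that one always exists.

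\appendix
\section{Appendix}

\subsection{Remaining Propositions}

The assumptions of Theorem~\ref{thm:general} are in force in this subsection.

\begin{proposition}[Localization]\label{prop:local}
For any near-minimizer $(\beta_n,A_n)$, there is an exploration of length $o(n)$ whose explored space, with orthogonal projection $\Pi$, satisfies
\[
\|(I-\Pi)\beta_n\|+\|(I-\Pi)A_n^{1/2}\|_F=o_P(1).
\]
\end{proposition}

\begin{proof}
Fix $R>\E\ell(0,0,y)+2$. All estimates below hold with probability tending to one. In particular, $\|\bX\|_\op^2+\sum_iy_i^2\le Cn$, and comparison with $J_n(0,0)$ gives $\gamma\|\beta_n\|^2+\tr A_n\le R-1$. Let
\[
\mathcal D=\{(\beta,A):\gamma\|\beta\|^2\le R,\ A\succeq0,\ \tr A\le R\}.
\]

\emph{Step 1: an approximate dual solution.}
We use sketched matrix multiplicative weights \cite{ak}. Put $N=\lceil\log^2n\rceil$ and $\eta=(\log n)^{-1/2}$. We construct $(\beta^s,A^s)\in\mathcal D$ for $s\le N$. Given the $s$th pair, let $(\mu_i^s,-\lambda_i^s)$ be a subgradient of $\ell$ at its $i$th fitted value. Then
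\[
b^s=\bX^\top\mu^s/n+2\gamma\beta^s,\qquad S^s=I-\bX^\top\operatorname{diag}(\lambda^s)\bX/n
\]
form a subgradient of $J_n$. By \eqref{eq:lip}, $|\lambda_i^s|$, $\|b^s\|$ and $\|S^s\|_\op$ are at most $C$.

Set $\beta^1=0$, and let $\beta^{s+1}$ be the projection of $\beta^s-b^s/\sqrt N$ onto $\{\gamma\|\beta\|^2\le R\}$. Let $Z^s=-\eta\sum_{t<s}S^t$, and let $V^s$ be the degree-$N$ Taylor approximation of $\exp(Z^s/2)$. Draw a fresh $(k+d)\times N$ matrix $\Omega^s$ with i.i.d.\ $N(0,1/N)$ entries, and define
\[
A^s=\frac{R\,V^s\Omega^s(V^s\Omega^s)^\top}{1+\|V^s\Omega^s\|_F^2},\qquad \check A^s=\frac{R\exp Z^s}{1+\tr\exp Z^s}.
\]
The matrix $\check A^s$ is used only in the analysis. Everything else is computed in $O(N^3)$ rounds of exploration.

Since $\|Z^s\|_\op=o(N)$, the matrix $(V^s)^2$ is within a factor $1+o(1)$ of $\exp Z^s$ in the semi-definite order. The $\chi^2_N$ tail bound and a union bound then give, uniformly in $s$ and $i$,
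\[
\tr A^s=(1+o(1))\tr\check A^s,\qquad \ip{x_i}{A^sx_i}=(1+o(1))\ip{x_i}{\check A^sx_i}.
\]
Hence $\ip{S^s}{A^s-\check A^s}=o(1)$. For all $(\beta,A)\in\mathcal D$, the regret bounds of \cite{zink} and \cite{ak}, the latter applied to $S^s\oplus0$, state that
\[
\sum_s\ip{b^s}{\beta^s-\beta}\le C\sqrt N,\qquad \sum_s\ip{S^s}{\check A^s-A}\le C\Big(\eta N+\frac{\log n}\eta\Big).
\]
Both right-hand sides are $o(N)$. Let $\bar\beta,\bar A,S,\lambda$ be the averages over $s$, and put
\[
D(\beta,A)=\frac1N\sum_s\Big[J_n(\beta^s,A^s)+\ip{b^s}{\beta-\beta^s}+\ip{S^s}{A-A^s}\Big].
\]
Convexity and the regret bounds give $J_n\ge D\ge J_n(\bar\beta,\bar A)-o(1)$ on $\mathcal D$. So $(\bar\beta,\bar A)$ is a near-minimizer. Since $J_n-\gamma\|\beta\|^2$ is convex, $\|\beta_n-\bar\beta\|\to0$. The vector $\bar\beta$ lies in the explored space.

The same inequalities give $D(\beta_n,A_n)\le D(\beta_n,A)+o(1)$ whenever $A\succeq0$ and $\tr A\le R$. With $\sigma=\max(0,-\lambda_{\min}(S))$, this says
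\[
\ip{S+\sigma I}{A_n}+\sigma(R-\tr A_n)\le o(1).
\]
Both terms are nonnegative and $R-\tr A_n\ge1$. Thus $\sigma\to0$ and $\ip{S+\sigma I}{A_n}\to0$. If $\epsilon_n\to0$ slowly enough, the spectral projection $Q$ of $S$ for $[-\epsilon_n,\epsilon_n]$ therefore satisfies
\begin{equation}\label{eq:null}
\|(I-Q)A_n^{1/2}\|_F\to0 .
\end{equation}

\emph{Step 2: few eigenvalues are near zero.}
Fix a small $\epsilon>0$. By Lemma~\ref{lem:explore}, $I-S$ differs by a matrix of rank $o(n)$ from $0\oplus\bW'^\top\operatorname{diag}(\lambda)\bW'/n$, where $\bW'$ is independent of $\lambda$. Condition on $\lambda$, and consider any subsequence along which the empirical law of its bounded entries converges to some $\nu$. By \cite[Theorem 1.1]{sb}, the spectral law converges, and its Stieltjes transform $s=s(\zeta)$ satisfies
\[
-\frac1s=\zeta-\int\frac{t}{1+\kappa ts}\,d\nu(t),\qquad \operatorname{Im}\zeta>0 .
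\]
Taking imaginary parts gives $\kappa\int|ts/(1+\kappa ts)|^2d\nu\le1$. Multiplying the equation by $s$ then gives $|\zeta s|\le1+\kappa^{-1/2}$. The limiting mass of $[1-\epsilon,1+\epsilon]$ is thus at most
\[
2\epsilon\operatorname{Im}s(1+i\epsilon)\le2\epsilon(1+\kappa^{-1/2}).
\]
This bound does not depend on $\nu$. Since $\sigma\to0$, the spectral subspace $\mathcal N$ of $S$ for $(-\infty,\epsilon]$ has dimension at most $C_0\epsilon d$, where $C_0=3(1+\kappa^{-1/2})$.

\emph{Step 3: exploring the near-null space.}
We use a block Krylov space, as in \cite{musco}. Draw an independent standard Gaussian matrix $\Omega$ with $k+d$ rows and $\lceil4C_0\epsilon d\rceil$ columns. Explore the columns of $S^j\Omega$ for $j\le\lceil\epsilon^{-2/3}\rceil$, which takes $O(\epsilon^{1/3}n)$ rounds.

The projection of $\Omega$ onto $\mathcal N$ is a Gaussian matrix with at least four times as many columns as rows. Its least singular value is at least $\sqrt{\epsilon d}/C$, while $\|\Omega\|_\op\le C\sqrt d$. Hence every unit $u\in\mathcal N$ is the projection of some $\omega\in\operatorname{range}\Omega$ with $\|\omega\|\le C\epsilon^{-1/2}$.

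A rescaled Chebyshev polynomial $\pi$ of degree $\lceil\epsilon^{-2/3}\rceil$ has $\pi(0)=1$ and $|\pi|\le2\exp(-\epsilon^{-1/6}/C)$ on $[\epsilon,C]$. The vector $\pi(S)\omega$ lies in the explored space. Uniformly over unit $u\in\operatorname{range}Q$,
\[
\|\pi(S)\omega-u\|\le\|(\pi(S)-I)u\|+\|\pi(S)(\omega-u)\|\le o(1)+C\epsilon^{-1/2}\exp(-\epsilon^{-1/6}/C).
\]
This bounds $\|(I-\Pi)Q\|_\op$. Let $\epsilon\to0$ slowly with $n$ and apply \eqref{eq:null}.
\end{proof}

\begin{proposition}[Compactness]\label{prop:compact}
Let $(\beta_n,A_n)$ be a near-minimizer. Every subsequence has a further subsequence on which the following holds almost surely. From any subsequence of it, one can extract another along which the test and training laws converge to those of a state $\st$ with $\cJ(\st)\le\liminf J_n(\beta_n,A_n)$.
\end{proposition}

\begin{proof}
Take the exploration of Proposition~\ref{prop:local}, of length $T=o(n)$ with $T\to\infty$. Replace $(\beta_n,A_n)$ by $(\Pi\beta_n,\Pi A_n\Pi)$. This changes the fitted mean and the square root of the fitted variance by $o_P(1)$ in mean square, on both training and test points. By \eqref{eq:lip}, it changes $J_n$ by $o_P(1)$.

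Identify the explored space with $\R^k\oplus\R^T$. By Lemma~\ref{lem:explore}, the $i$th covariate becomes $(z_i,g^i+f^i)$. The $g^i$ are i.i.d.\ standard Gaussian and independent of $(z_i,y_i)_{i\le n}$, and
\begin{equation}\label{eq:moments}
\Big\|\frac1n\sum_ig^ig^{i\top}-I\Big\|_\op=o_P(1),\qquad \frac1n\sum_if^if^{i\top}\preceq(\kappa+o_P(1))I .
\end{equation}
For fixed $r$ and Lipschitz $\psi$,
\begin{equation}\label{eq:ulln}
\sup_{V\in\R^{T\times r},\ \|V\|_\op\le1}\Big|\frac1n\sum_i\psi(z_i,y_i,V^\top g^i)-\E\psi(z_1,y_1,V^\top g^1)\Big|=o_P(1).
\end{equation}
For bounded $\psi$, this follows from Hoeffding's inequality on a net of size $e^{O(rT)}=e^{o(n)}$, with \eqref{eq:moments} controlling the approximation. Truncation gives the general case.

Use \eqref{eq:ulln} with $r=1$ and the identity $\|u\|=\sqrt{\pi/2}\,\E|\ip{u}{\xi}|$ for standard Gaussian $\xi$. This gives $\frac1n\sum_i\|V^\top g^i\|=(1+o_P(1))\E\|V\xi\|$, uniformly over matrices $V$ with any number of columns. The Gaussian Poincar\'e inequality gives $(\E\|V\xi\|)^2\ge\|V\|_F^2-\|V\|_\op^2$. Expanding the square, we obtain uniformly over $\|V\|_F^2\le R$,
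\begin{equation}\label{eq:bulk}
\frac1n\sum_i\big(\|V^\top g^i\|-\|V\|_F\big)^2\le2\|V\|_\op^2+o_P(1).
\end{equation}
Pass to a subsequence on which these statements hold almost surely, for a countable convergence-determining family of $\psi$. Fix an outcome.

Write $A_n=\sum_ju_j^nu_j^{n\top}$. By rotating the factors, arrange that the $u_j^n$ with $j>k$ lie in $\R^T$, are orthogonal, and have decreasing norms. Then $\|u^n_j\|^2\le R/(j-k)$. Next rotate $\R^T$ so that $\beta_n\in\R^k\oplus\R^1$ and $u_j^n\in\R^k\oplus\R^{j+1}$. Statements \eqref{eq:moments}--\eqref{eq:bulk} are invariant under this rotation.

Extract a subsequence along which $\beta_n\to\beta$, each $u_j^n\to u_j$, and $\tr A_n$ converges. By tightness, we may also assume that the empirical law of $(z_i,y_i,g^i,f^i,\ip{x_i}{A_nx_i})$ converges in the product topology, to the law of some $(z,y,g,f,\tilde v)$. By \eqref{eq:ulln}, $g$ is standard Gaussian and independent of $(z,y)$. By \eqref{eq:moments} and Fatou's lemma, $f$ satisfies \eqref{eq:budget}. Put
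\[
A=\sum_ju_ju_j^\top,\qquad \tau^2=\lim\tr A_n-\tr A,\qquad \tau_r^2=\tau^2+\sum_{j>r}\|u_j\|^2 .
\]
For $r>k$, the variable $\tilde v-\sum_{j\le r}\ip{u_j}{\tilde x}^2$ is nonnegative; let $b_r$ be its square root. Apply \eqref{eq:moments} and \eqref{eq:bulk} to the matrix with columns $(u_j^n)_{j>r}$. Fatou's lemma gives
\[
\|b_r-\tau_r\|_2\le\sqrt\kappa\,\tau_r+\sqrt{2R/(r-k)} .
\]
Hence $b_r$ decreases to $\tau(1+a)$ for some $a$ with $\E a^2\le\kappa$. This defines a state whose training law is the limiting training law. Since $\ell$ is continuous and nonnegative, $\cJ(\st)\le\liminf J_n(\beta_n,A_n)$.

At a fresh point, the factors with $j>r$ contribute a term with mean tending to $\tau_r^2$ and variance at most $2R^2/(r-k)$. Letting $n\to\infty$ and then $r\to\infty$ proves convergence of the test law.
\end{proof}

\begin{proposition}[Realization]\label{prop:realize}
For every state $\st$, we have $\min J_n\le\cJ(\st)+o_P(1)$.
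\end{proposition}

\begin{proof}
By \eqref{eq:lip}, the expected loss is continuous under $L^2$ convergence of $\tilde m$ and $L^1$ convergence of $\tilde v$. We use this repeatedly. Call a state \emph{sequential} if $\tau=0$, it uses finitely many coordinates, and each $f_j$ is a function of $(z,y,g_1,\dots,g_{j-1})$ and of randomness independent of $(z,y,g)$.

\emph{Step 1: sequential states.}
Suppose the state is sequential and uses $T$ coordinates. By shrinking $f$ slightly and adding small independent noise, we may assume $\E ff^\top=\kappa LL^\top$, with $L$ invertible and lower triangular. Evaluate $f_j$ at $(z_i,y_i,G_{1,i},\dots,G_{j-1,i})$ for $i\le n$, with independent auxiliary randomness for each $i$, to get $F_j\in\R^n$. This vector is available before round $j$.

Choose $p_j$ by Gram--Schmidt from $(\kappa n)^{-1/2}\sum_{l\le j}(L^{-1})_{jl}F_l$. Choose $e_j$ by Gram--Schmidt from $d^{-1/2}(\sum_{l\le j}L_{jl}h_l+o_j)$, where the matrix $(o_1,\dots,o_T)$ is independent of the rest and has i.i.d.\ $N(0,I-LL^\top)$ rows. By the law of large numbers, both families are asymptotically orthonormal before Gram--Schmidt, and $\bH^\top\bE/\sqrt d\to L^\top$. Thus \eqref{eq:explore} gives
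\[
\|\bW e_j-G_j-F_j\|=o_P(\sqrt n).
\]
Embed $(\beta,A)$ in $\R^{k+d}$ by the isometry $I\oplus\bE$. Its objective value converges to $\cJ(\st)$, by the law of large numbers and \eqref{eq:lip}.

\emph{Step 2: averaging a general state.}
By truncation, assume that $\beta$ and $A$ are supported on $\R^k\oplus\R^r$, and regard $g,f$ as vectors in $\R^r$. We reveal $g$ gradually. Start from $B_0=0$ and $C_0=0$. Suppose $g-B_t\sim N(0,I-C_t)$ is independent of $\cF_t=\sigma(z,y,B_0,\dots,B_t)$. Put
\[
\phi_t=\E[f\mid\cF_t],\qquad C_{t+1}=I-\kappa^{-1}\E(f-\phi_t)(f-\phi_t)^\top,\qquad \Delta_t=C_{t+1}-C_t .
\]
With $\phi_{-1}=0$, we have
\begin{equation}\label{eq:incr}
\E(\phi_t-\phi_{t-1})(\phi_t-\phi_{t-1})^\top\preceq\kappa\Delta_t .
\end{equation}
This follows from \eqref{eq:budget} for $t=0$, and is an equality for $t\ge1$. In particular, $C_t\preceq C_{t+1}\preceq I$. Using fresh randomness, split $g-B_t$ into independent Gaussians of covariances $\Delta_t$ and $I-C_{t+1}$. Call the first $B_{t+1}-B_t$.

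Let $B_\infty,\phi_\infty,C_\infty,\cF_\infty$ be the limits. Then $\bar x:=\E[\tilde x\mid\cF_\infty]=(z,B_\infty+\phi_\infty)$. The vector $g-B_\infty$ is independent of $\cF_\infty$ with covariance $I-C_\infty$, and $f-\phi_\infty$ has covariance $\kappa(I-C_\infty)$. Let $A'$ be the $\R^r$ block of $A$, and put $\bar\tau^2=\tau^2+\tr(A'(I-C_\infty))$. Then $\E[\tilde v\mid\cF_\infty]=\ip{\bar x}{A\bar x}+b^2$, where $b\ge0$ and
\[
b^2=\E\big[\|A'^{1/2}(g-B_\infty+f-\phi_\infty)\|^2+\tau^2(1+a)^2\,\big|\,\cF_\infty\big].
\]
The conditional Minkowski inequality gives
\[
\E(b-\bar\tau)^2\le\E\|A'^{1/2}(f-\phi_\infty)\|^2+\tau^2\E a^2\le\kappa\bar\tau^2 .
\]
So $b=\bar\tau(1+\bar a)$, with $\bar a$ measurable for $\cF_\infty$ and $\E\bar a^2\le\kappa$. By Jensen's inequality, the fitted values
\begin{equation}\label{eq:target}
\ip{\beta}{\bar x},\qquad \ip{\bar x}{A\bar x}+\bar\tau^2(1+\bar a)^2
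\end{equation}
have expected loss no larger than that of $\st$.

\emph{Step 3: sequential states approximate \eqref{eq:target}.}
Fix $N$. For $t<N$, take Gaussian coordinates $\Delta_t^{-1/2}(B_{t+1}-B_t)$ with perturbations $\Delta_t^{-1/2}(\phi_t-\phi_{t-1})$, both on the range of $\Delta_t$. The perturbations depend only on $(z,y)$ and earlier coordinates. They satisfy \eqref{eq:budget}, by \eqref{eq:incr} and orthogonality of martingale increments. In these coordinates, a linear functional $(u,u')$ of $(z,B_N+\phi_{N-1})$ has squared norm $\|u\|^2+\ip{u'}{C_Nu'}$. Thus $\ip{\beta}{\bar x}$ and $\ip{\bar x}{A\bar x}$ are approximated at cost at most
\[
\gamma\|\beta\|^2+\tr A-\tr(A'(I-C_\infty)).
\]

Let $a_N=\E[\bar a\mid\cF_N]$. Append fresh Gaussian coordinates $\zeta_0,\dots,\zeta_N$, with perturbations $0,a_N\zeta_0,\dots,a_N\zeta_{N-1}$. These are orthogonal to each other and to the earlier perturbations, so \eqref{eq:budget} persists. Moreover,
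\[
N^{-1/2}\sum_{j=1}^N(\zeta_j+a_N\zeta_{j-1})=(1+a_N)N^{-1/2}\sum_{j=1}^N\zeta_j+O_{L^2}(N^{-1/2}).
\]
Repeat this $N$ times with fresh coordinates. Add the square of each resulting unit functional to the variance, with weight $\bar\tau^2/N$. The added trace is $\bar\tau^2$, and the added variance converges to $\bar\tau^2(1+\bar a)^2$ in $L^1$. The total cost is at most $\gamma\|\beta\|^2+\tr A+\tau^2$. Apply Step 1 and let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}\label{sec:proofband}

From now on, $\ell$ is the loss \eqref{eq:loss}. It satisfies the hypotheses of Theorem~\ref{thm:general}.

\begin{proposition}[Representation]\label{prop:rep}
Under \textsf{[S1]}--\textsf{[S2]}, $\widehat{\mathsf{Opt}}_n=\min J_n+o_P(1)$. For any solution of \eqref{eq:sdp}, there is a near-minimizer $(\beta_n,A_n)$ such that, at a fresh point,
\[
\widehat\sm(x)-\ip{\beta_n}{x}=o_P(1),\qquad \sqrt{\widehat\sv(x)}-\sqrt{\ip{x}{A_nx}}=o_P(1).
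\]
\end{proposition}

\begin{proof}
Put $\mu=\bK^\sm\alpha$ and $Y=\bK^\sv\bB^{1/2}$, and write $Y_i$ for the rows of $Y$. The constraints read $|y_i-\mu_i|\le\|Y_i\|$. For invertible kernel matrices, the cost is
\[
\gamma\mu^\top(\bK^\sm)^{-1}\mu+\tr\big(Y^\top(\bK^\sv)^{-1}Y\big).
\]
If $c_\bullet>0$, replacing $\bK^\bullet$ by $\bK_0^\bullet=\bX\bX^\top+c_\bullet nI$ changes the corresponding term by a uniform factor $1+o_P(1)$. If $c_\bullet=0$, no replacement is needed.

For the kernels $\bK_0^\bullet$, the cost is the minimum of
\[
\gamma\|\beta\|^2+\|U\|_F^2+\frac{\gamma\|\mu'\|^2}{c_\sm n}+\frac{\|Y'\|_F^2}{c_\sv n}
\]
over decompositions $\mu=\bX\beta+\mu'$ and $Y=\bX U+Y'$. A remainder must vanish when its constant is zero. Put $A=UU^\top$, and minimize over the remainders row by row, subject to the constraints. The result is \eqref{eq:Jn} with the loss
\[
\ell_\infty=\sup_{\lambda\ge0}\ell_\lambda=\big(|y-m|-\sqrt v\big)_+^2/c ,
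\]
which is a hard constraint if $c=0$.

Concavity in $\lambda$ gives $\ell(m,v,y)=\min_{s\ge0}\{\ell_\infty(m,v+s,y)+2s/\kappa\}$. Adding $\sum_is_ix_ix_i^\top/\|x_i\|^4$ to $A$ raises the $i$th fitted variance by at least $s_i$. With probability tending to one, $\min_i\|x_i\|^2\ge\kappa n/2$, and then this costs at most $\frac1n\sum_i2s_i/\kappa$. So the losses $\ell\le\ell_\infty$ give the same minimum. Consequently, the optimal decomposition of a solution of \eqref{eq:sdp} yields a near-minimizer of $J_n$.

For a linear kernel, the predictions agree exactly. Otherwise, take $n$ fresh points with design $\bX'$ and cross-kernel matrix $\bK'$. The two sets of predictions come from applying $\bK'\bK^{-1}$ and $\bX'\bX^\top\bK_0^{-1}$ to $\mu$, or to $Y$ followed by taking row norms. These operators differ by $o_P(1)$ by \textsf{[S2]}, and $\|\mu\|^2+\|Y\|_F^2=O_P(n)$. The average squared discrepancy is therefore $o_P(1)$. Exchangeability of the fresh points finishes the proof.
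\end{proof}

\begin{proposition}[Coupling]\label{prop:couple}
Any two states can be represented with the same $(z,y,g,f)$, without changing their values of $\cJ$ or their test and training laws.
\end{proposition}

\begin{proof}
For a contraction $K$ on $\ell^2$, let $g,g'$ be jointly Gaussian standard sequences with cross-covariance $K$, independent of $(z,y)$. Draw $(f,a)$ given $(z,y,g)$ and $(f',a')$ given $(z,y,g')$ independently, from the conditional laws of the two states.

By \eqref{eq:budget}, the map $K\mapsto(\E f_if'_j/\kappa)_{ij}$ sends contractions to contractions. These form a convex set that is compact for entrywise convergence. The map is continuous: the conditional means of $f_i$ and $f_j'$ can be approximated in $L^2$ by bounded continuous functions of finitely many coordinates, with errors that do not depend on $K$. By the Schauder--Tychonoff theorem, it has a fixed point. At the fixed point,
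\[
\E\big(\ip{e}{f}+\ip{e'}{f'}\big)^2\le\kappa\,\E\big(\ip{e}{g}+\ip{e'}{g'}\big)^2\qquad\text{for all }e,e'\in\ell^2 .
\]
So $g_j\mapsto f_j$, $g_j'\mapsto f_j'$ extends to an operator of norm at most $\sqrt\kappa$ on the Gaussian space spanned by $g$ and $g'$. Take any orthonormal basis of this space as the new $g$, and its image as the new $f$. The vectors and operators of both states transfer isometrically.
\end{proof}

\begin{proposition}[Multiplier]\label{prop:mult}
For every minimizing state, there is a random variable $\lambda$ attaining the maximum in $\ell(\tilde m,\tilde v,y)$ such that:
\begin{enumerate}
\item[(a)] $\E\lambda\ip{u}{\tilde x}^2\le\|u\|^2$ for all $u\in\R^k\oplus\ell^2$;
\item[(b)] if $\tau>0$, then $a=(\kappa+\E a)\lambda(1+a)$;
\item[(c)] $(\tilde m,\tilde v)=(m,v)$ almost surely on $\{\lambda=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $A=UU^\top$. Consider the paths
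\[
\beta+\epsilon\beta',\quad (U+\epsilon U')(U+\epsilon U')^\top+\epsilon A'',\quad (1+\epsilon t)\tau,\quad f+\epsilon(f'-f),\quad a+\epsilon(a'-a).
\]
Here $U'$ is Hilbert--Schmidt, $A''\succeq0$ is trace class, $t\in\R$, and $(f',a')$ satisfies \eqref{eq:budget}. These directions form a convex set. Along each path, $(y-\tilde m)^2$ and $\tilde v$ are polynomials in $\epsilon$ with integrable coefficients.

Let $\Gamma$ be the set of random variables attaining the maximum in $\ell(\tilde m,\tilde v,y)$. It is convex and weak-$*$ compact in $L^\infty$. By Danskin's formula and dominated convergence, the right derivative of $\cJ$ is the maximum, over $\lambda\in\Gamma$, of the derivative with $\ell_\lambda$ in place of $\ell$. The latter is affine in the direction. It is also affine and continuous on $\Gamma$; for $c>0$, note that the maximizer is unique unless $y=\tilde m$. By the minimax theorem, a single $\lambda\in\Gamma$ makes all these derivatives nonnegative.

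The direction $A''=uu^\top$ gives (a). If $\tau>0$, the direction $t$ gives $\E\lambda(1+a)^2=1$. The direction $a'$ shows that $a$ maximizes $\E[\lambda(1+a)a']$ over $\E a'^2\le\kappa$. So $\E a^2=\kappa$ and $a=\chi\lambda(1+a)$ for some $\chi>0$. Multiplying by $1+a$ and taking expectations gives $\chi=\kappa+\E a$, which is (b).

For (c), define operators from $\ell^2$ to $L^2$ by
\[
Fe=\ip{e}{f},\qquad \mathcal Te=\lambda\Big[\frac{(y-\tilde m)\ip{\beta}{e}}{1+c\lambda}+\ip{Ae}{\tilde x}\Big].
\]
The operator $\mathcal T$ is trace class. The direction $f'$ shows that $F$ maximizes $\tr(\mathcal T^*F')$ over $\|F'\|_\op\le\sqrt\kappa$. Thus $Fe=\sqrt\kappa\,\mathcal Te/s$ for each right singular vector $e$ with singular value $s>0$. It follows that $\ip{e}{f}$ vanishes on $\{\lambda=0\}$ for every $e\perp\ker\mathcal T$.

For a unit $e\in\ker\mathcal T$, take $\beta'=-ee^\top\beta$ and $U'=-ee^\top U$. The derivative of the loss is $2\E[(\mathcal Te)\ip{e}{\tilde x}]=0$. The derivative of the penalty is $-2\gamma\ip{\beta}{e}^2-2\ip{e}{Ae}$. So $\beta$ and the range of $A$ are orthogonal to $\ker\mathcal T$. Together with (b), this proves (c).
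\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $\st_1,\st_2$ be minimizers. In each, set $f=0$ and $a=0$ on the event $\{(y-m)^2\le v\}$. This preserves \eqref{eq:budget} and the test law, and makes the loss zero on that event. So both remain minimizers.

Couple them by Proposition~\ref{prop:couple}. Form a state $\st$ by averaging each of $\beta$, $A$, $\tau^2$ and $\tau^2(1+a)^2$, with $1+a\ge0$. It satisfies \eqref{eq:budget}, because the triangle inequality in $\R^2$ gives $\tau^2a^2\le(\tau_1^2a_1^2+\tau_2^2a_2^2)/2$. By convexity, $\st$ is a minimizer, $\beta_1=\beta_2$, and the loss of $\st$ equals the average of the two losses almost surely.

Let $\lambda$ be the multiplier of $\st$. The three states share $m$ and $\tilde m$, and $\ell_\lambda\le\ell$ is affine in the variance. Hence $\lambda$ also attains the maximum for $\st_1$ and $\st_2$. Consider the event
\[
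\tfrac12(v_1+v_2)<(y-m)^2<v_1 .
\]
On it, $(\tilde m,\tilde v_1)=(m,v_1)$, so the right inequality forces $\lambda=0$. Proposition~\ref{prop:mult}(c) then gives $\tilde v=\frac12(v_1+v_2)$. But the left inequality shows that $\lambda=0$ does not attain the maximum for $\st$. So the event has probability zero.

The variables $m,v_1,v_2$ are functions of $(z,g)$, and $y$ has a positive density given $(z,g)$. Therefore $v_1\le v_2$ almost surely, and by symmetry $v_1=v_2$. This proves uniqueness of the test law. Theorem~\ref{thm:general} and Proposition~\ref{prop:rep} now give convergence of the value and of the law. Coverage converges because $\mathbb P[(y-m)^2=(1+\delta)v]=0$ by \textsf{[S3]}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transition}}\label{sec:prooftransition}

\begin{proposition}[Optimality test]\label{prop:cert}
Let $\st$ be a state on $\R^k\oplus\R^r$, where $r\ge0$ and $\tau>0$. Suppose $f\in\R^r$ and $a\ge0$ are functions of $(z,y,g_1,\dots,g_r)$, with
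\[
\E ff^\top=\kappa I,\qquad \E a^2=\kappa,\qquad \E a\|f\|^2<\infty .
\]
Put $\chi=\kappa+\E a$ and $\lambda=a/(\chi(1+a))$. Suppose that $\lambda$ attains the maximum in $\ell(\tilde m,\tilde v,y)$ and that $\E[\lambda\tilde x\tilde x^\top]A=A$. For the joint program, suppose also that $\psi:=\lambda(y-\tilde m)/(1+c\lambda)$ is a linear combination of $f_1,\dots,f_r$, and that $\gamma\beta=\E[\psi\tilde x]$. Then $\st$ is a minimizer if and only if
\[
\Xi:=\E[a\tilde x\tilde x^\top]-\E[a\tilde xf^\top]\big(\E[(1+a)ff^\top]\big)^{-1}\E[af\tilde x^\top]\preceq\chi I .
\]
In any case, $\cJ(\st')\ge\cJ(\st)$ for every state $\st'$ with $A'=0$. If $r=0$, the same holds whenever the $\R^k$ block of $A'$ is zero.
\end{proposition}

\begin{proof}
For all real $h$ and $F$,
\begin{equation}\label{eq:identity}
\chi\lambda(h+F)^2=ah^2+F^2-\frac{(F-ah)^2}{1+a}.
\end{equation}
Couple $\st$ with an arbitrary state $\st'$, using a basis that begins with $g_1,\dots,g_r$. Write $\hat x$ for the full training covariate, and keep $\tilde x$ and $f$ for the initial blocks. Since $\E ff^\top=\kappa I$, the constraint \eqref{eq:budget} forces $\E[f_jf]=0$ for $j>r$. The inequality $\ell\ge\ell_\lambda$ gives
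\begin{align*}
\cJ(\st')\ge{}&\Big\{\gamma\|\beta'\|^2+\E\frac{\lambda(y-\ip{\beta'}{\hat x})^2}{1+c\lambda}\Big\}\\
&+\Big\{\tr A'-\E\lambda\ip{\hat x}{A'\hat x}\Big\}+\tau'^2\Big\{1-\E\lambda(1+a')^2\Big\}.
\end{align*}
For $\st'=\st$ this is an equality, and the last two brackets vanish. The first bracket is convex in $\beta'$. Its gradient vanishes at $\beta$, since $\gamma\beta=\E[\psi\tilde x]$ and $\E[\psi(g_j+f_j)]=0$ for $j>r$. The third bracket is nonnegative, by \eqref{eq:identity} with $h=1$ and $F=a'$.

For the second bracket, split a vector $u$ as $(u_0,\xi)$ with $u_0\in\R^{k+r}$. Put
\[
h=\ip{u_0}{\tilde x}+\sum_{j>r}\xi_jg_j,\qquad F=\sum_{j>r}\xi_jf_j,\qquad b=\E[a\ip{u_0}{\tilde x}f].
\]
Then $\E[(ah-F)f]=b$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E\frac{(F-ah)^2}{1+a}\ge b^\top\big(\E[(1+a)ff^\top]\big)^{-1}b .
\end{equation}
Also $\E ah^2=\E a\ip{u_0}{\tilde x}^2+\|\xi\|^2\E a$ and $\E F^2\le\kappa\|\xi\|^2$. Thus \eqref{eq:identity} yields
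\begin{equation}\label{eq:second}
\chi\big(\E\lambda\ip{u}{\hat x}^2-\|u\|^2\big)\le\ip{u_0}{(\Xi-\chi I)u_0}.
\end{equation}
Summing over the factors of $A'$ proves sufficiency and the last two assertions.

For necessity, suppose $\ip{u_0}{(\Xi-\chi I)u_0}>0$. Work in the Hilbert space of functions of $(z,y,g_1,\dots,g_r)$ with squared norm $\E[F^2/(1+a)]$. The subspace $\{F:\E[Ff]=0\}$ is closed and has finite codimension, so bounded functions are dense in it. Its squared distance from $a\ip{u_0}{\tilde x}$ is the right side of \eqref{eq:cs}. Choose a bounded $F_0$ in this subspace that nearly attains the distance.

For large $M$, extend $\st$ by
\[
f_{r+1}=s\,(ag_{r+1}+F_0/M),
\]
where $s=1-O(M^{-2})$ is chosen to make $\E f_{r+1}^2=\kappa$. This preserves \eqref{eq:budget} and $\cJ(\st)$. For $u=(u_0,M)$, we have $\E F^2=\kappa M^2$ and
\[
F-ah=F_0-a\ip{u_0}{\tilde x}+O_{L^2}(1/M).
\]
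So \eqref{eq:second} is as close to an equality as we wish, and we can arrange $\E\lambda\ip{u}{\hat x}^2>\|u\|^2$. If the extended state were a minimizer, Proposition~\ref{prop:mult}(b) would identify its multiplier with $\lambda$. This contradicts Proposition~\ref{prop:mult}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
By \textsf{[S3]}, $\|q\|_2>0$, so this norm is differentiable in $(\theta,\rho,\tau)$. At the solution of \eqref{eq:flat}, let $\nu=(\|q\|_2-\sqrt\kappa(\rho+\tau))_+/c$ if $c>0$. If $c=0$, let $2\nu$ be the Lagrange multiplier, which exists because large $\tau$ is strictly feasible.

If $\nu=0$, stationarity would force $(\theta,\rho,\tau)=0$ and then $y=0$. So $\nu>0$. The derivatives of the Lagrangian in $\tau$ at $\tau=0$ and in $\rho$ at $\rho=0$ are then negative. Hence $\tau>0$, and $\rho>0$ for the joint program. With $\beta=(\theta,\rho)$ and $\chi=\kappa+\E a$, the first-order conditions are
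\begin{equation}\label{eq:foc}
\tau=\frac{\nu\chi}{\sqrt\kappa},\qquad \|q\|_2=\sqrt\kappa(\rho+\tau)+c\nu,\qquad \gamma\beta=\frac{\nu}{\sqrt\kappa}\E[f_1\tilde z].
\end{equation}
The last condition is absent for the variance-only program.

Let $\st_0=(\beta,0,\tau,f_1,a)$, with $r=1$. For the variance-only program, take $r=0$ and omit $f_1$. Put $\lambda=a/(\chi(1+a))$, which is less than $2/\kappa$. By \eqref{eq:foc}, $q=a(\rho+\tau+c\tau/\chi)$. On $\{q>0\}$ this gives
\[
|y-\tilde m|=\tau+q-\rho a=(1+c\lambda)\tau(1+a)=(1+c\lambda)\sqrt{\tilde v},
\]
and $y-\tilde m$ has the sign of $f_1$. On $\{q=0\}$, we have $\lambda=0$ and $|y-\tilde m|\le\tau=\sqrt{\tilde v}$. In both cases, $\lambda$ attains the maximum in $\ell(\tilde m,\tilde v,y)$.

For the joint program, it follows that $\psi=\tau f_1/\chi=\nu f_1/\sqrt\kappa$, so \eqref{eq:foc} gives $\gamma\beta=\E[\psi\tilde z]$. For both programs, the expected loss is $c\,\E[\lambda^2\tilde v]=c\nu^2$. Thus $\cJ(\st_0)$ is the value of \eqref{eq:flat}.

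Proposition~\ref{prop:cert} now applies, with the matrix $\Xi$ of the theorem. If $\Xi\preceq\chi I$, then $\st_0$ is a minimizer, and uniqueness in Theorem~\ref{thm:band} gives (i). Otherwise $\cJ_\star<\cJ(\st_0)$, so every minimizer has $A\ne0$. For the variance-only program, its $\R^k$ block $A_{zz}$ is nonzero. If $z$ has a density, then $A\neq0$ makes $v$ nonconstant, and $A_{zz}\ne0$ makes $\E[v\mid z]=\ip{z}{A_{zz}z}+\text{const}$ nonconstant. This proves (ii).
\end{proof}

\end{document}
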